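# Low-Confidence Selection Against Solomonoff Induction Is Random but Cannot Solve the Halting Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan and Mei view language models as approximations to the Solomonoff prior $M$, and build prompts by repeatedly appending the example whose label the model finds least likely. We ask what this rule produces when the model is $M$ itself and both labels are always available. Although the rule consults an oracle as strong as the halting problem, its output never computes the halting problem, for any universal machine. For the prefix-machine prior that Wan and Mei define, every limit-computable output is even *low*. We also determine exactly how accurately the rule must be followed. Suppose step $t$ may select any label of confidence at most $(1+\varepsilon_t)/2$, for computable $\varepsilon_t>0$. If $\sum\varepsilon_t^2<\infty$, every output is Martin-Löf random and fails to compute the halting problem. If $\sum\varepsilon_t^2=\infty$, there are nonrandom outputs in every Turing degree above the halting problem.

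## 1 Introduction

Wan and Mei [1] argue that next-token prediction approximates Solomonoff induction. From this they derive a method for choosing few-shot examples: append the example whose label has the lowest confidence, update the prompt, and repeat (their Algorithm 1). They test the method on language models. Its behavior on the ideal predictor that motivates it is not examined.

We study the case in which the pool offers both labels for each input, as an unlimited pool with label noise does. The rule then writes an infinite binary sequence $Z$, choosing each time the bit that $M$ considers less likely. The halting problem suffices to carry this out to any prescribed accuracy. Can the halting problem be recovered from $Z$?

A very similar rule suggests that it can. If we write $0$ whenever this keeps $M(Z_{1:t})\le 2^{-t}$, and $1$ otherwise, we get a random sequence that is approximable from the left [2]. Like Chaitin's $\Omega$, that sequence computes the halting problem.

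For low-confidence selection the answer is no. We prove this for the prefix prior of [1] (Theorem 4) and for the usual monotone prior (Theorem 5). A greedy rule that mentions no computations thus produces a Turing degree strictly between the computable sets and the halting problem. Both results survive square-summable errors in the rule, and no larger ones (Corollary 7). The main tool is a maximal inequality that controls all stages of the approximation to $M$ simultaneously (Lemma 3).

## 2 Related Works

Choosing the less likely bit is Putnam's diagonal argument against computable predictors; see Sterkenburg [3]. Leike and Hutter [4] locate Solomonoff's predictor in the arithmetical hierarchy. The closest work is by Hutter and Muchnik [2]. They use the left-approximable sequence above and mention, in a footnote, the alternative of writing $0$ when its conditional probability is at most $1/2$. Their short randomness argument also covers that rule, and extends at once to $\sum\varepsilon_t<\infty$. Our results show that their two rules give different Turing degrees. To our knowledge, neither the degree question nor the square-summable case has been treated before.

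Square-summability is the threshold in Kakutani's dichotomy [5] and in Vovk's criterion for randomness with respect to two computable measures [6]. Theorem 6 uses their likelihood-ratio calculation. Those results do not give our positive direction, since the conditional probabilities of $M$ are not even semicomputable [4].

Low random sequences were already known, from the low basis theorem and from splitting $\Omega$ into its even and odd bits [7]. What is new here is that greedy selection forces lowness. Convergence of semicomputable martingales is tied to Lebesgue density by a theorem of Andrews, Cai, Diamondstone, Lempp and Miller, presented in [8]. Density is tied to Turing incompleteness by Bienvenu, Hölzl, Miller and Nies [9], whose theorem we use. The test at the end of Theorem 5 adapts the standard upper-density argument [8, Proposition 2.7].

## 3 Preliminaries

### 3.1 Computability and Randomness

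Strings are binary, $\Lambda$ is the empty string, and $x\preceq y$ means that $x$ is a prefix of $y$. We write $[S]$ for the set of infinite sequences with a prefix in $S$, and $\lambda$ for the fair-coin measure. We abbreviate "computably enumerable" to c.e. and "lower semicomputable" to l.s.c.

The halting problem is $\emptyset'$, and $Z'$ is the halting problem relative to $Z$. A sequence is *limit computable* if $Z\le_T\emptyset'$, and *low* if $Z'\le_T\emptyset'$. "Random" means Martin-Löf random. Let $m(y)=\sum_{U(p)=y}2^{-\ell(p)}$ for a universal prefix machine $U$. We use three published facts.

- **(F1)** If $S_k$ are uniformly c.e. and $\sum_k\lambda[S_k]<\infty$, a random sequence lies in only finitely many $[S_k]$ (Solovay; see [7]).
- **(F2)** If $2^tm(Z_{1:t})$ is bounded, then $Z$ is random (Levin–Schnorr; see [7]).
- **(F3)** Suppose $Z$ is random, and $2^t\lambda(V\cap[Z_{1:t}])\to0$ for every effectively open $V$ not containing $Z$. Then $\emptyset'\not\le_T Z$ ([9]; see [8, §§2.1–2.2]).

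### 3.2 The Prefix and Monotone Priors

The prior in [1] sums over the programs of a prefix machine whose output begins with $x$. We call it the *prefix prior*; it goes back to Cover [10]:

$$M(x)=\sum_{y\succeq x}m(y).\tag{1}$$

The *monotone prior* is a mixture $M=\sum_iw_i\nu_i$ over an effective list of all l.s.c. semimeasures, with positive l.s.c. weights of sum at most $1$. Universal monotone machines give priors of this form [3]. For the monotone prior,

$$\text{every l.s.c. semimeasure }\nu\text{ has a rational }w>0\text{ such that }M-w\nu\text{ is l.s.c.}\tag{2}$$

Unless specified, $M$ is either prior. Both are positive l.s.c. semimeasures. For both, each l.s.c. function $\rho\ge0$ with $\sum_y\rho(y)<\infty$ has a constant $c>0$ such that

$$M(x)\ge c\sum_{y\succeq x}\rho(y)\quad\text{for all }x.\tag{3}$$

Put $F(x)=2^{|x|}M(x)$. Then $F(\Lambda)\le1$, and $F$ is a supermartingale: $F(x0)+F(x1)\le2F(x)$. Fix uniformly computable, rational-valued, nonnegative supermartingales $F_s$ that increase to $F$.

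### 3.3 Low-Confidence Selection

**Definition 1 (Low-Confidence Run).** A *tolerance* is a computable sequence of rationals $\varepsilon_t\in(0,1]$. A sequence $Z$ is an *$\varepsilon$-run* if, for all $t\ge0$,

$$M(Z_{t+1}\mid Z_{1:t})\le\frac{1+\varepsilon_t}{2},\qquad\text{that is,}\qquad F(Z_{1:t+1})\le(1+\varepsilon_t)F(Z_{1:t}).$$

Always choosing the less likely bit, with any tie-breaking, gives an $\varepsilon$-run for every $\varepsilon$. Since $\emptyset'$ computes $M$ to any precision, this exact run is limit computable if it meets only finitely many ties. Regardless of ties, $\emptyset'$ can always find a bit of confidence below $(1+\varepsilon_t)/2$. So limit-computable $\varepsilon$-runs always exist.

Our results also cover prompts that contain instructions and a computable schedule of inputs. Let $P(y)$ be the prompt containing the labels $y$ and ending with the next input, so that $P(y)i\preceq P(yi)$ for each bit $i$. Labels selected at low confidence form a run for the l.s.c. semimeasure $M\circ P$. This semimeasure inherits (2) and (3), by pushing $\nu$ and $\rho$ forward along $P$. It inherits the form (1), by grouping outputs according to their longest prefix in the range of $P$. The proofs use no other properties.

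## 4 Main Results

### 4.1 Low-Confidence Selection Produces Random Sequences

**Theorem 2 (Randomness and Stability).** *Let $\sum\varepsilon_t^2<\infty$, and let $Z$ be an $\varepsilon$-run. Then:*

1. *$Z$ is random.*
2. *$F(Z_{1:t})$ converges to a finite limit.*
3. *There is a $\emptyset'$-computable sequence $n_p$ such that, for all large $p$ and all $t\ge n\ge n_p$,*
$$F(Z_{1:n})\le2^{-p}\ \Longrightarrow\ F(Z_{1:t})\le2^{1-p}.$$

The immediate bound $F(Z_{1:t})\le\prod_{j<t}(1+\varepsilon_j)$ is too weak, because the product may diverge. Instead we use the fact that a supermartingale rarely climbs far in small steps. An effective test cannot tell which steps of $F$ are small, so it must cover every climb that appears at any stage $s$. We show that even this union has small measure.

Put $\delta_t=\min(1,\varepsilon_t+2^{-t})$ and $R=\sum\delta_t^2<\infty$. For $u\preceq x$, call $(u,x)$ *slow at stage $s$* if

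$$F_s(vi)\le(1+\delta_{|v|})F_s(v)\quad\text{whenever }i\in\{0,1\},\ u\preceq v,\ vi\preceq x.$$

For rationals $0<a<b$, call $(u,x)$ an *$(a,b)$-climb* if there is a stage $s$ at which it is slow, $F_s(u)\le a$, and $F_s(x)>b$. This property is c.e., uniformly in $a$ and $b$. We observe:

$(*)$ If $u\preceq x$ are prefixes of an $\varepsilon$-run with $F(u)\le a$ and $F(x)>b$, then $(u,x)$ is an $(a,b)$-climb.

Indeed, each of the finitely many steps satisfies its inequality for all large $s$. This is automatic when $\delta_{|v|}=1$, and otherwise follows from $\delta_{|v|}>\varepsilon_{|v|}$ and $F(v)>0$.

**Lemma 3 (Maximal Inequality over All Stages).** *Let $I$ be an interval of natural numbers with $\sum_{j:\,j,j+1\in I}\delta_j^2\le r$. Let $S$ be the set of endpoints $x$ of $(a,b)$-climbs $(u,x)$ with $|u|,|x|\in I$. For every integer $p\ge2$,*

$$\lambda[S]\le2e^{p^2r}(a/b)^p.$$

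*Proof.* We may assume $I$ is nonempty; let $n=\min I$. For $|x|\ge n$, call a stage $s$ *active for $x$* if some $u\preceq x$ with $|u|\ge n$ has $F_s(u)\le a$ and $(u,x)$ slow at $s$. Define

$$G(x)=\sup\big(\{a\}\cup\{F_s(x):s\text{ is active for }x\}\big).$$

Then $G$ is finite, equals $a$ on strings of length $n$, and exceeds $b$ on $S$.

Fix $x$ with $|x|\ge n$, and let $\delta=\delta_{|x|}$. Suppose $s$ is active for $xi$ and $F_s(xi)>a$. The witness $u$ cannot be $xi$. So $s$ is active for $x$, and $F_s(xi)\le(1+\delta)F_s(x)$. It follows that

$$G(xi)\le(1+\delta)G(x).\tag{4}$$

Next suppose that $G(x0),G(x1)>a$. For $i=0,1$, take any $s_i$ active for $xi$ with $F_{s_i}(xi)>a$. Both stages are active for $x$, so $s=\max(s_0,s_1)$ is too. Therefore

$$F_{s_0}(x0)+F_{s_1}(x1)\le F_s(x0)+F_s(x1)\le2F_s(x)\le2G(x).$$

Taking suprema gives

$$G(x0)+G(x1)\le2G(x)\quad\text{whenever }G(x0),G(x1)>a.\tag{5}$$

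Let $\varphi(y)=y^p-p(y-1)$. By (4), (5) and the elementary Lemma 8 in the appendix,

$$W(x)=\varphi\big(G(x)/a\big)\exp\Big(-p^2\sum_{n\le j<|x|}\delta_j^2\Big)$$

is a nonnegative supermartingale from length $n$ onward. It equals $1$ at length $n$. By the same lemma, it is at least $\frac12(b/a)^pe^{-p^2r}$ on $S$. Ville's maximal inequality gives the bound. ∎

*Proof of Theorem 2.* For $k\ge1$, let $S_k$ be the set of $x$ such that $(\Lambda,x)$ is a $(1,2^k)$-climb. Lemma 3 with $p=2$ gives $\lambda[S_k]\le2e^{4R}4^{-k}$. By Lemma 9 in the appendix, there is $c>0$ such that $F(x)\ge c3^k$ for every $k$ and every minimal $x\in S_k$.

Suppose $F$ is unbounded along $Z$. By $(*)$, each $S_k$ contains a prefix of $Z$. The shortest such prefix $x$ is nonempty, and by $(*)$ its parent has $F$-value at most $2^k$. Hence $c3^k\le F(x)\le2^{k+1}$, which is false for large $k$. So $F$ is bounded along $Z$. Now (3) with $\rho=m$ and (F2) give part 1.

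For the other parts, let $T(a,b,p)$ be the set of endpoints of $(a,b)$-climbs $(u,x)$ with $\sum_{|u|\le j<|x|}\delta_j^2\le p^{-2}$. These sets are uniformly c.e. For each such climb, $|u|$ and $|x|$ lie together in one of the intervals

$$I_k=\Big\{t:\ k\le p^2\sum_{j<t}\delta_j^2\le k+2\Big\},\qquad0\le k\le p^2R.$$

Applying Lemma 3 to each interval, with $r=2p^{-2}$, gives

$$\lambda[T(a,b,p)]\le2e^2(p^2R+1)(a/b)^p.\tag{6}$$

Let $n_p$ be the least $n$ with $\sum_{j\ge n}\delta_j^2\le p^{-2}$. The negation of this condition is c.e., so $\emptyset'$ computes $n_p$. If $Z\notin[T(a,b,p)]$, then $(*)$ gives

$$F(Z_{1:n})\le a\ \Longrightarrow\ F(Z_{1:t})\le b\qquad(t\ge n\ge n_p).\tag{7}$$

For fixed $a<b$, the bound (6) is summable in $p$, so (F1) gives (7) for some $p$. This rules out $\liminf F(Z_{1:t})<a<b<\limsup F(Z_{1:t})$ and proves part 2. The bound is also summable when $a=2^{-p}$ and $b=2^{1-p}$, which proves part 3. ∎

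### 4.2 Under the Prefix Prior the Selected Sequence Is Low

**Theorem 4 (Lowness).** *Let $M$ be the prefix prior, let $\sum\varepsilon_t^2<\infty$, and let $Z$ be an $\varepsilon$-run. Then $Z'\le_TZ\oplus\emptyset'$. In particular, $Z$ does not compute $\emptyset'$, and $Z$ is low if it is limit computable.*

*Proof.* We first show that $F(Z_{1:t})\to0$. The limit exists and $F$ is positive. So if the limit is nonzero, some rational $a>0$ has $F(Z_{1:t})>a$ for all $t$.

Let $m_s$ be computable, finitely supported, rational approximations increasing to $m$. Enumerate a set $C$ as follows, starting with $\Lambda$ as the only candidate. For each candidate $x$, in parallel, wait for a stage $s$ with

$$\sum_{y\succeq x}m_s(y)>a2^{-|x|}.$$

When one appears, put $x$ into $C$. Choose $n(x)$ larger than $|x|$ and than the length of every string in the support of $m_s$. Make all extensions of $x$ of length $n(x)$ candidates.

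If $x\prec x'$ are both in $C$, then $|x'|\ge n(x)$. So the sets $\{y\succeq x:|y|<n(x)\}$, for $x\in C$, are pairwise disjoint. Each has $m$-mass above $a2^{-|x|}$, which gives $\sum_{x\in C}2^{-|x|}\le1/a$. But every candidate that is a prefix of $Z$ enters $C$, so $Z$ has infinitely many prefixes in $C$. This contradicts (F1).

We now compute the jump. Let $H_k$ be the set of minimal strings $x$ such that the $k$-th oracle machine, on input $k$, halts within $|x|$ steps reading only the oracle bits in $x$. These sets are uniformly decidable and prefix-free, and $k\in Z'$ exactly when $Z$ has a prefix in $H_k$. Apply (3) to

$$\rho(y)=\sum_{k:\,y\in H_k}2^{-k-|y|}.$$

We obtain an integer $d$ with $F(x)\ge2^{-k-d}$ for all $x\in H_k$. Enlarge $d$ so that part 3 of Theorem 2 holds for all $p\ge d$.

Given $k$, put $p=k+d+2$. Using $Z\oplus\emptyset'$, search for $n\ge n_p$ with $F(Z_{1:n})<2^{-p}$. The search ends because $F(Z_{1:t})\to0$. For all $t\ge n$,

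$$F(Z_{1:t})\le2^{1-p}<2^{-k-d},$$

so $Z_{1:t}\notin H_k$. Checking the finitely many shorter prefixes decides whether $k\in Z'$.

Finally, $\emptyset'\le_TZ$ would now give $Z'\le_TZ$, which is impossible. ∎

> **Takeaway 1.** A computation that halts on the selected sequence adds weight to the prior where it halts. Low-confidence selection drives $2^tM(Z_{1:t})$ down and keeps it down, which gives every such computation a deadline.

### 4.3 Under the Monotone Prior the Selected Sequence Is Incomplete

For the monotone prior, $F$ is bounded away from zero, so a different argument is needed.

**Theorem 5 (Incompleteness).** *Let $M$ be the monotone prior and let $\sum\varepsilon_t^2<\infty$. Then no $\varepsilon$-run computes $\emptyset'$.*

*Proof.* Let $Z$ be an $\varepsilon$-run. It is random by Theorem 2, and we verify the other hypothesis of (F3). Let $V$ be an effectively open set not containing $Z$, written as a computable increasing union of clopen sets $V_s$. Put

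$$L(x)=2^{|x|}\lambda(V\cap[x]),\qquad L_s(x)=2^{|x|}\lambda(V_s\cap[x]).$$

By (2), $F=wL+N$ for a rational $w>0$ and an l.s.c. function $N$. Let $N_s$ be computable rational approximations increasing to $N$.

Fix a rational $\eta\in(0,1)$. Since $F$ converges along $Z$, there are a rational $q$ and a prefix $z$ of $Z$ such that

$$q<F(x)<q+w\eta\qquad\text{whenever }z\preceq x\prec Z.$$

For any string $x$, let $s(x)$ be the first stage with $wL_s(x)+N_s(x)>q$, if there is one. The function $s(\cdot)$ is partial computable. For $z\preceq x\prec Z$ it is defined, and

$$w\big(L(x)-L_{s(x)}(x)\big)\le F(x)-wL_{s(x)}(x)-N_{s(x)}(x)<w\eta.\tag{8}$$

When $s(x)$ is defined, call $x$ *marked* if $L_{s(x)}(x)>\eta$, and *clear* otherwise. These are disjoint c.e. properties. Let $C(y)$ be the set of marked $x\succeq y$ such that every $v$ with $y\preceq v\prec x$ is clear. The sets $C(y)$ are prefix-free and uniformly c.e.

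Put $A_0=\{z\}$. For each $y\in A_k$ and $x\in C(y)$, put into $A_{k+1}$ finitely many extensions of $x$ whose cylinders partition $[x]\setminus V_{s(x)}$. The sets $A_k$ are prefix-free and uniformly c.e. Since each such $x$ is marked,

$$\lambda[A_{k+1}]\le(1-\eta)\lambda[A_k].$$

Every prefix of $Z$ extending $z$ is marked or clear, and $Z\notin V$. So if infinitely many were marked, induction would put $Z$ in every $[A_k]$, contradicting (F1). Hence almost all are clear, and (8) gives $L(Z_{1:t})<2\eta$ for large $t$. As $\eta$ was arbitrary, (F3) applies. ∎

### 4.4 The Exact Tolerance Threshold

**Theorem 6 (Coding Beyond the Threshold).** *Let $\sum\varepsilon_t^2=\infty$. For either prior and every set $A$, there is a nonrandom $\varepsilon$-run $Z$ with $A\le_TZ\le_TA\oplus\emptyset'$.*

*Proof.* Put $\eta_t=\varepsilon_t/4$ and $\zeta_t=2^{-t}\eta_t$. Then $(1+\eta_t)(1+\zeta_t)\le1+\varepsilon_t$ and $\prod_t(1+\zeta_t)\le2$.

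Divide time into computable blocks. Let $t_0=0$ and $h_k=k+t_k+1$, and let $t_{k+1}$ be least such that $\sum_{t_k\le t<t_{k+1}}\eta_t^2\ge16h_k$. For a sequence $X$ and a bit $i$, define

$$B_k^i(X)=\prod_{t_k\le t<t_{k+1}}(1\pm\eta_t),$$

with the plus sign exactly when $X_{t+1}=i$.

At step $t$ of block $k$, given $x=Z_{1:t}$, choose as $Z_{t+1}$ a bit $j$ with

$$\frac{M(xj)}{M(x0)+M(x1)}<\frac{(1\pm\eta_t)(1+\zeta_t)}2,$$

with the plus sign exactly when $j=A(k)$. Over the two values of $j$, the left sides sum to $1$ and the right sides to $1+\zeta_t$. So such a bit exists, and $A\oplus\emptyset'$ can find one. The left side is at least $M(j\mid x)$, so $Z$ is an $\varepsilon$-run.

Multiplying over block $k$ and using $F(Z_{1:t_k})\le2^{t_k}$ gives

$$F(Z_{1:t_{k+1}})\le2^{t_k+1}B_k^{A(k)}(Z).$$

Now apply (3), with $\rho(y)=2^{-k-|y|}$ when $|y|=t_{k+1}$ and $\rho(y)=0$ at other lengths. This gives $F(Z_{1:t_{k+1}})\ge c2^{-k}$. Hence, for large $k$,

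$$B_k^{A(k)}(Z)\ge c2^{-h_k}>4^{-h_k}.\tag{9}$$

On the other hand, $B_k^0B_k^1=\prod(1-\eta_t^2)\le e^{-16h_k}$. So $B_k^{1-A(k)}(Z)<4^{-h_k}$ for large $k$. Comparing the two products recovers $A(k)$ for all but finitely many $k$, and $A\le_TZ$.

Finally, $\frac12(\sqrt{1+\eta}+\sqrt{1-\eta})\le e^{-\eta^2/8}$, so $\mathbb E_\lambda\sqrt{B_k^i}\le e^{-2h_k}$. By Markov's inequality, the computable clopen set $\{X:B_k^i(X)>4^{-h_k}\}$ has measure at most $2^{h_k}e^{-2h_k}\le2^{-k}$. By (9), $Z$ lies in infinitely many of these sets. By (F1), it is not random. ∎

Combining Theorems 2, 4 and 5 with Theorem 6 for $A=\emptyset'$ gives the full classification.

**Corollary 7 (Dichotomy).** *For either prior and every tolerance $\varepsilon$, the following are equivalent:*

1. *$\sum_t\varepsilon_t^2<\infty$.*
2. *Every $\varepsilon$-run is Martin-Löf random.*
3. *No $\varepsilon$-run computes the halting problem.*

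*For the prefix prior, they are also equivalent to:*

4. *Every limit-computable $\varepsilon$-run is low.*

The corollary also holds if the two confidences are normalized to sum to $1$. Normalization only shrinks the class of runs, and Theorem 6 already constructs normalized runs.

> **Takeaway 2.** With tolerance $t^{-\alpha}$ for $\alpha>1/2$, no way of using the slack lets a selector encode the halting problem. At $\alpha=1/2$, it can encode any set.

## 5 Conclusion

Applied to the predictor that inspired it, low-confidence selection yields random sequences that cannot compute the halting problem. Its limit-computable outputs have intermediate Turing degree, and under the prefix prior they are low. These conclusions hold for every universal machine, and they withstand exactly the square-summable tolerances. We leave open whether limit-computable runs for the monotone prior must be low, and whether the degree of the exact run varies with the machine.

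## References

[1] J. Wan, L. Mei. Large language models as computable approximations to Solomonoff induction. arXiv:2505.15784, 2025.

[2] M. Hutter, An. Muchnik. On semimeasures predicting Martin-Löf random sequences. arXiv:0708.2319, 2007.

[3] T. F. Sterkenburg. Solomonoff induction. arXiv:2603.20274, 2026.

[4] J. Leike, M. Hutter. On the computability of Solomonoff induction and knowledge-seeking. ALT, 2015.

[5] S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics* 49, 1948.

[6] V. Vovk. On a randomness criterion. *Soviet Mathematics Doklady* 35, 1987.

[7] A. Nies. *Computability and Randomness*. Oxford University Press, 2009.

[8] K. Miyabe, A. Nies, J. Zhang. Using almost-everywhere theorems from analysis to study randomness. arXiv:1411.0732.

[9] L. Bienvenu, R. Hölzl, J. S. Miller, A. Nies. Denjoy, Demuth and density. *Journal of Mathematical Logic* 14, 2014.

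[10] T. M. Cover. Universal gambling schemes and the complexity measures of Kolmogorov and Chaitin. Technical report, Stanford University, 1974.

## Appendix

### A Limitations

We idealize the algorithm of [1]: it runs forever, its inputs follow a computable schedule, and it chooses between two labels. Selection among inputs is not covered. The results concern the incomputable prior $M$, so we report no experiments and make no claim about the accuracy of trained models.

### B Two Auxiliary Lemmas

**Lemma 8.** *Let $p\ge2$ be an integer and let $\varphi(y)=y^p-p(y-1)$ for $y\ge0$. Then $\varphi(y)\ge y^p/2$. Moreover, let $0\le\delta\le1$, $g\ge1$ and $1\le g_0,g_1\le(1+\delta)g$, and suppose that $g_0+g_1\le2g$ if both $g_0,g_1>1$. Then*

$$\tfrac12\big(\varphi(g_0)+\varphi(g_1)\big)\le e^{p^2\delta^2}\varphi(g).$$

*Proof.* The maximum of $p(y-1)/y^p$ is $(1-1/p)^{p-1}\le1/2$, attained at $y=p/(p-1)$. This gives the first claim.

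The function $\varphi$ is convex, has its minimum at $1$, and increases on $[1,\infty)$. Assume $g_1\le g_0$. We claim that

$$\varphi(g_0)+\varphi(g_1)\le\varphi((1+\delta)g)+\varphi((1-\delta)g).$$

If $g_1=1$, this holds term by term. Otherwise let $h=\max(g_0-g,0)\le\delta g$. Then $1\le g_0\le g+h$ and $1\le g_1\le g-h$. So the left side is at most $\varphi(g+h)+\varphi(g-h)$, which is nondecreasing in $h$ by convexity. This proves the claim.

Half of the right side equals

$$\varphi(g)+g^p\Big(\frac{(1+\delta)^p+(1-\delta)^p}{2}-1\Big)\le\varphi(g)\big(2\cosh(p\delta)-1\big),$$

where we used $g^p\le2\varphi(g)$. Comparing power series gives $2\cosh y-1\le e^{y^2}$. ∎

**Lemma 9.** *Let $S_k$ be uniformly c.e. with $\lambda[S_k]=O(4^{-k})$. There is $c>0$ such that $F(x)\ge c3^k$ for every $k$ and every $\preceq$-minimal $x\in S_k$.*

*Proof.* Enumerate prefix-free sets $S_k'$ as follows. When $x$ enters $S_k$, add finitely many extensions of $x$ whose cylinders partition the part of $[x]$ not yet covered. Then $[S_k']=[S_k]$.

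If $x$ is minimal in $S_k$, no proper prefix of $x$ is ever enumerated. So $[x]$ is partitioned by the cylinders of the members of $S_k'$ that extend $x$. The function

$$\rho(y)=\sum_{k:\,y\in S_k'}3^k2^{-|y|}$$

is l.s.c. and summable, and $\sum_{y\succeq x}\rho(y)\ge3^k2^{-|x|}$ for each such $x$. Now apply (3). ∎
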